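# Generalized estimating equations with spatial data: the exact dependence region for asymptotic normality under arbitrary grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Wang and Wooldridge (2018) derived asymptotic normality of a two-step generalized estimating equations (GEE) estimator for near-epoch dependent spatial data divided into groups of a fixed size. We determine exactly which polynomial rates of near-epoch dependence and mixing guarantee this conclusion. Inside the resulting region the estimator is asymptotically normal for groups of any sizes and shapes, including a single group, under a row-sum condition on the inverse working covariance. For smooth weights the first step may converge arbitrarily slowly. A spatial variance estimator is consistent throughout the region. At every point outside the region, including its boundary, the conclusion fails for a sample mean.

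**keywords:** generalized estimating equations; spatial dependence; near-epoch dependence; strong mixing; central limit theorem; large groups

## 1 Introduction

Counts and binary outcomes recorded at nearby locations tend to be correlated, and their joint distribution is rarely known. The GEE method of Liang and Zeger (1986) needs only a conditional mean and a working covariance, which may be wrong. Lu, Wang and Wooldridge (2018), henceforth LWW, apply it to spatial data by dividing the sample into groups that remain dependent on one another. Their main result, Theorem 2, is asymptotic normality. It assumes a fixed group size, a first step converging at the parametric rate, and near-epoch dependence (NED) coefficients with $\sum_s s^{d-1}\psi(s)<\infty$ in dimension $d$. The journal version is Wang et al. (2025). Our comparisons refer to the arXiv text.

The limit theory behind that result is due to Jenish and Prucha (2009, 2012), who build on Bolthausen (1982). For $\psi(s)=s^{-\lambda}$, their NED central limit theorem (CLT) requires $\lambda>d$, and its mixing condition does not weaken as $\lambda$ grows. The exponent $d/2$ is known in special settings: see de Jong (1997) for time series and Giraudo (2017) for stationary functions of independent fields. More recent work treats network dependence (Kojevnikov, Marmer and Song, 2021), $\eta$-weak dependence (Pan and Pan, 2024), and Berry–Esseen bounds for sequences that are NED on independent innovations (Lu, Wang and Zhang, 2026). These results do not identify the trade-off between NED and spatial mixing.

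Large groups raise a separate problem. Xie and Yang (2003) and Hansen and Lee (2019) allow them when different groups are independent. With dependent groups and random covariates, the score resembles a quadratic form that can link distant sites, so spatial blocking does not split it into nearly independent parts. Kelejian and Prucha (2001) treat such forms in independent variables.

This paper makes three contributions. First, suppose the score terms have $p$ moments and are $L_q$-NED at rate $s^{-\lambda}$ on a field with mixing coefficients $O((u+v)^\tau r^{-a})$. We show that asymptotic normality is guaranteed if and only if

$$
\lambda>\frac d2,\qquad a>d\tau,\qquad a\Big(1-\frac2p\Big)>d+\frac{d^2\tau}{\lambda}\Big(\frac1q-\frac1p\Big). \tag{1}
$$

Second, the same region applies whatever the sizes and shapes of the groups. This rests on a new CLT, Proposition 1, for sums whose terms involve several arbitrarily distant sites. Third, we obtain feasible inference throughout (1), with no rate required of the first step when the weights are smooth.

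The proofs use several familiar devices:

- McLeish's (1975) telescoping of conditional expectations, and the product argument of McLeish (1974);
- random sampling of summands, as in Maurey's empirical method;
- a tail recursion of Hoffmann-Jørgensen type, Lindeberg interpolation, and the characteristic function identity of Stein's method;
- orthogonality combined with stochastic equicontinuity, as in Andrews (1994).

One counterexample hides information in sums modulo an integer, a device common in constructions of mixing processes (see Bradley, 2007).

Section 2 describes the estimator, Section 3 gives two examples, and Section 4 states the theorems. All proofs are in Section 5.

## 2 Methodology

### 2.1 Notation and definition

Let $\rho$ be the maximum-coordinate distance on $\mathbb R^d$, and let $\rho(U,V)$ be the smallest distance between points of $U$ and $V$. We write $\|\cdot\|_p$ for the $L_p$ norm. Constants $C$ do not depend on $n$, on sites or on groups. All variables form triangular arrays.

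**A.1)** Distinct points of $D\subset\mathbb R^d$ are at distance at least one. The data $(x_i,y_i)$ are observed on $D_n\subset D$, where $|D_n|=n$.

The input field is $\{\varepsilon_k:k\in D_n^+\}$, where $D_n\subset D_n^+\subset D$. Put $\mathcal F_I(s)=\sigma(\varepsilon_k:\rho(k,I)\le s)$. A variable is *$s$-local at $I$* if it is $\mathcal F_I(s)$-measurable.

**Definition 1.** The field $y$ is uniformly $L_q$-NED with coefficients $\psi$ if $\|y_i-\mathsf E(y_i\mid\mathcal F_{\{i\}}(s))\|_q\le C\psi(s)$.

**Definition 2.** For finite disjoint $U,V\subset D_n^+$, the coefficient $\alpha(U,V)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(\varepsilon_k:k\in U)$ and $B\in\sigma(\varepsilon_k:k\in V)$.

Throughout, $a,\lambda>0$, $\tau\ge0$, $2\le q\le p\le\infty$ and $p>2$. We abbreviate $\beta=1-2/p$ and $\kappa=1/q-1/p$, so that $0\le\kappa\le\beta/2$.

### 2.2 The estimating equations

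Let $B_1,\dots,B_G$ be any nonrandom partition of $D_n$. Stack the responses, the covariates and the mean functions $m_i(\theta)=m_i(x_i;\theta)$ of group $g$ into $\mathbf y_g$, $\mathbf x_g$ and $\mathbf m_g(\theta)$. Let $\mathbf W_g(\theta,\gamma)$ be a positive definite working covariance, which may depend on $\mathbf x_g$. The quasi-score is

$$
\mathbf S_n(\theta,\gamma)=\frac1n\sum_g\nabla\mathbf m_g(\theta)^\top\mathbf W_g^{-1}(\theta,\gamma)\{\mathbf y_g-\mathbf m_g(\theta)\}. \tag{2}
$$

Given a first-step estimate $\hat\gamma\in\Gamma$, a *GEE estimator* is any $\hat\theta\in\Theta$ with $\mathbf S_n(\hat\theta,\hat\gamma)=o_p(n^{-1/2})$. The vector $\hat\gamma$ may include a preliminary estimate of $\theta$.

### 2.3 The weight matrix

For each ordered pair $e=(i,j)$ of sites in the same group, including $i=j$, we require

$$
[\mathbf W_g^{-1}(\theta,\gamma)]_{ij}=w_e\,\omega_e(\theta,\gamma),\qquad \max_k\sum_{e:\,k\in I_e}w_e\le C. \tag{3}
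$$

Here $w_e\ge0$ is nonrandom, and $\omega_e$ depends on the data only through the covariates in a nonrandom set $I_e$. This set satisfies $\{i,j\}\subset I_e\subset B_g$ and $|I_e|\le L$ for a fixed $L$. The constant $L$ does not bound the group size.

If the groups do have bounded size, every working covariance satisfies (3), with $I_e=B_g$ and $w_e=1$.

For groups of any size, consider $\mathbf W_g=\mathbf V_g^{1/2}\mathbf R_g(\gamma)\mathbf V_g^{1/2}$, where $\mathbf R_g$ is nonrandom and $\mathbf V_g$ is diagonal with entries $v_i(x_i;\theta,\gamma)$. Take $I_e=\{i,j\}$, and let $w_e$ bound $[\mathbf R_g^{-1}]_{ij}$ and its derivatives up to any fixed order. Two common choices then satisfy (3) for every partition.

- *Exchangeable correlation*, with $\gamma$ in a compact subset of $(0,1)$. Here
$$\mathbf R_g^{-1}=(1-\gamma)^{-1}\{I-(\gamma^{-1}+|B_g|-1)^{-1}\mathbf 1\mathbf 1^\top\},$$
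so we can take $w_e=C(1\{i=j\}+|B_g|^{-1})$.

- *Exponentially decaying correlation*, with exponentially decaying derivatives and eigenvalues bounded away from zero, all uniformly. By the Schur test, conjugation by $\operatorname{diag}(e^{c\rho(\cdot,j)})$ changes $\mathbf R_g$ by $O(c)$ in operator norm. For small $c$ the conjugated inverse is therefore bounded, so $|[\mathbf R_g^{-1}]_{ij}|\le Ce^{-c\rho(i,j)}$. Derivatives are handled by $\partial\mathbf R^{-1}=-\mathbf R^{-1}(\partial\mathbf R)\mathbf R^{-1}$, with a smaller $c$.

Put $z_e=\omega_e\nabla m_i^\top$ and $u_j=y_j-m_j(\theta^0)$. Then

$$
\mathbf S_n(\theta,\gamma)=\frac1n\sum_{e=(i,j)}w_e\,z_e(\theta,\gamma)\{u_j+m_j(\theta^0)-m_j(\theta)\}. \tag{4}
$$

## 3 Nonlinear models with a spatial error: two examples

Let the covariates be bounded and independent across sites, and let $z_e$ and its derivatives be bounded. Let $\eta_i=\sum_kc_{ik}\epsilon_k$ have variance one, where the $\epsilon_k$ are independent standard normal variables, independent of the covariates. Suppose $|c_{ik}|\le C(1+\rho(i,k))^{-b}$ with $b>d/2$. The part $\eta_i''$ of $\eta_i$ coming from distances above $s$ then has standard deviation $O(s^{d/2-b})$. Let $y_i'$ be the response computed without $\eta_i''$.

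### 3.1 Example 1. Count data

Let $y_i=N_i(\mu_i)$, where $\mu_i=\exp(x_i\theta^0+\eta_i-1/2)$ and the $N_i$ are independent unit Poisson processes, independent of everything else. Then
$$\mathsf E(y_i-y_i')^2=\mathsf E|\mu_i-\mu_i'|+\mathsf E(\mu_i-\mu_i')^2\le Cs^{d/2-b}.$$

### 3.2 Example 2. Binary response data

Let $y_i=1\{x_i\theta^0+\eta_i>0\}$. For large $s$, the variable $\eta_i-\eta_i''$ has a bounded density, so $\mathsf E(y_i-y_i')^2\le C\mathsf E|\eta_i''|\le Cs^{d/2-b}$.

In both examples we may take $q=2$, $\lambda=(2b-d)/4$, $\tau=0$, any finite $p>2$ and any $a$. Condition (1) thus holds for $b>3d/2$. The same NED bound meets the earlier requirement $\lambda>d$ only for $b>5d/2$.

## 4 Theorems

### 4.1 Consistency and normality

**A.2)** Each $x_i$ is a function of $\varepsilon_i$, and $\alpha(U,V)\le C(|U|+|V|)^\tau\rho(U,V)^{-a}$.

**A.3)** $\mathsf E(\mathbf y_g\mid\mathbf x_g)=\mathbf m_g(\theta^0)$. The set $\Theta$ is compact and convex, with $\theta^0$ in its interior, and $\Gamma$ is a compact box. Both have fixed dimension. The functions $m_j$ and $z_e$ are twice continuously differentiable in the parameters.

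**A.4)** The working covariance satisfies (3).

**A.5)** Let $Z_e$ and $\bar m_j$ be the suprema over the parameters of the norms of $z_e$ and $m_j$, respectively, and of their derivatives up to order two. With $u_j^{[s]}=\mathsf E(u_j\mid\mathcal F_{\{j\}}(s))$, for all $e=(i,j)$ and $s\ge1$,
$$\|Z_e\bar m_j\|_p+\|Z_eu_j^{[s]}\|_p\le C,\qquad \|Z_e(u_j-u_j^{[s]})\|_q\le Cs^{-\lambda}.$$

**Remark.** Suppose $Z_e$ is bounded in $L_t$, $u_j$ and $\bar m_j$ are bounded in $L_{p_0}$, and $y$ is $L_{q_0}$-NED at rate $s^{-\lambda}$. Hölder's inequality gives A.5) with $1/p=1/p_0+1/t$ and $1/q=1/q_0+1/t$. LWW's proof uses $L_4$-NED and fourth moments of the weights, which gives $q=2$.

**A.6)** For some nonrandom $\gamma_n\in\Gamma$, one of the following holds.

- (a) $\hat\gamma-\gamma_n=O_p(n^{-1/2})$.
- (b) $\hat\gamma-\gamma_n=o_p(1)$, the function $z_e(\theta^0,\cdot)$ has $k_0=\lfloor\dim(\gamma)/2\rfloor+1$ continuous derivatives, and A.5) holds with these derivatives included in $Z_e$.

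When $\dim(\gamma)\le3$, option (b) requires no additional smoothness.

**A.7)** For large $n$, the smallest eigenvalues of
$$\mathbf H_n=\frac1n\sum_g\mathsf E\big[\nabla\mathbf m_g^\top\mathbf W_g^{-1}\nabla\mathbf m_g\big]\quad\text{and}\quad\boldsymbol\Sigma_n=\operatorname{Var}(\sqrt n\,\mathbf S_n),$$
both evaluated at $(\theta^0,\gamma_n)$, are bounded away from zero.

Neither matrix needs to converge. Put $AV_n=\mathbf H_n^{-1}\boldsymbol\Sigma_n\mathbf H_n^{-1}$.

**Theorem 1 (Consistency).** *Assume A.1)–A.7) and (1). There is a fixed ball around $\theta^0$ in which, with probability tending to one, $\mathbf S_n(\cdot,\hat\gamma)$ has exactly one zero. This zero is consistent. If also*
$$\liminf_n\inf_{|\theta-\theta^0|\ge\epsilon}|\mathsf E\mathbf S_n(\theta,\gamma_n)|>0\quad\text{for every }\epsilon>0,$$
*then every GEE estimator is consistent.*

**Theorem 2 (Normality).** *Assume A.1)–A.7) and (1). Every consistent GEE estimator satisfies*

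$$
\sqrt n\,AV_n^{-1/2}(\hat\theta-\theta^0)\Rightarrow N(0,I). \tag{5}
$$

**Theorem 3 (Necessity).** *Suppose $(d,p,q,\tau,a,\lambda)$ violates (1). Then there is an array $y_i=\theta^0+u_i$ on subsets of $\mathbb Z^d$ with the following properties. It satisfies A.1)–A.7) with $\mathbf W_g=I$ and any grouping. The variance $AV_n$ is bounded away from zero and infinity. The GEE estimator $\bar y$ is consistent, but (5) fails.*

The counterexamples have non-normal subsequential limits, with one exception. When only the third inequality fails and $\tau<1$, our standardized limit is $N(0,1/2)$.

**Remark.** For polynomial rates, the NED and mixing series in LWW's assumptions A.2) and A.11) amount to $\lambda>d$ and $a>d/\beta+d\tau/2$. These imply the first and third inequalities in (1). For example, with $d=2$, $\tau=1$, $p=4$ and $q=2$, they read $\lambda>2$, $a>5$, whereas the exact region is $\lambda>1$, $a>4+2/\lambda$. When $\tau>2/\beta$ they do not imply $a>d\tau$. Theorem 3 shows that the series conditions as printed are then insufficient.

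The following CLT is what allows arbitrary groups. It places no restriction on the diameters of the sets $I_e$.

**Proposition 1.** *Assume A.1), A.2) and $a>d\max(1,\tau)$, and fix $s$ and $L$. For each $n$, let $\xi_e$ be finitely many centered variables with $|\xi_e|\le1$. Suppose $\xi_e$ is $s$-local at a set $I_e\subset D_n$ with $1\le|I_e|\le L$. Let the nonrandom coefficients $b_e$ satisfy $\sum_{e:k\in I_e}|b_e|\le1$ for every site $k$. Then $n^{-1/2}\sum_eb_e\xi_e\Rightarrow N(0,\sigma^2)$ along any subsequence on which its variance tends to $\sigma^2$.*

### 4.2 Consistency of variance estimation

Tile $\mathbb R^d$ by half-open cubes of side $h$, and shift the tiling by a uniform vector in $[0,h)^d$. Let $k_h(e,f)$ be the probability that some cube meets both $I_e$ and $I_f$. For single sites this is the product Bartlett kernel, as in Conley (1999). With $\hat\xi_e=z_e(\hat\theta,\hat\gamma)\{y_j-m_j(\hat\theta)\}$, define

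$$
\hat{\boldsymbol\Sigma}=\frac1n\sum_{e,f}k_h(e,f)w_ew_f\hat\xi_e\hat\xi_f^\top,\qquad \hat{\mathbf H}=\frac1n\sum_ew_ez_e(\hat\theta,\hat\gamma)\nabla m_j(\hat\theta), \tag{6}
$$

and $\widehat{AV}=\hat{\mathbf H}^{-1}\hat{\boldsymbol\Sigma}\hat{\mathbf H}^{-1}$.

**Theorem 4.** *Under the conditions of Theorem 2, let $h\to\infty$ and $h^{2d}=o(n)$. Then $\widehat{AV}-AV_n\to_p0$. Hence (5) also holds with $\widehat{AV}$ in place of $AV_n$.*

## 5 Appendix

### 5.1 Some useful lemmas

We use Davydov's inequality. If $X$ and $Y$ are measurable for $\sigma$-fields with mixing coefficient $\alpha$, then
$$|\operatorname{Cov}(X,Y)|\le C\alpha^{1-2/r}\|X\|_r\|Y\|_r,\qquad 2<r\le\infty.$$

Write $\rho(e,f)=\rho(I_e,I_f)$. By A.1) and (3), $\sum_ew_e\le Cn$ and $\sum_{f:\rho(e,f)\le R}w_f\le CR^d$ for $R\ge1$.

For a real family $\xi=(\xi_e)$, let $[\xi]$ be the smallest nonnegative number such that
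$$\operatorname{Var}\Big(\sum_{e\in\mathcal E}w_e\xi_e\Big)\le[\xi]^2\sum_{e\in\mathcal E}w_e\quad\text{for every set }\mathcal E\text{ of pairs}.$$
This is a seminorm.

**Lemma 1.** *Assume A.1)–A.5) and (1), and let $\phi_e$ be a function of the covariates in $I_e$.*

*(i) If $\|\phi_e\|_p\le C$, then $[\phi]\le C$.*

*(ii) If $|\phi_e|\le Z_e$ and $\xi_e=\phi_eu_j$, then $[\xi]\le C$. Moreover, for each $\eta>0$ there are $s$ and $M$, independent of $n$, and centered variables $\bar\xi_e$ that are $s$-local at $I_e$, with $|\bar\xi_e|\le M$ and $[\xi-\bar\xi]\le\eta$.*

*Proof.* Let $\chi_e$ be any variables that are $s$-local at $I_e$, with $s\ge1$. If $\rho(e,f)>4s$, the mixing coefficient between $\chi_e$ and $\chi_f$ is at most $Cs^{d\tau}\rho(e,f)^{-a}$. Apply Davydov's inequality to these pairs and Cauchy–Schwarz to the others, and sum over dyadic ranges of distance. Whenever $a(1-2/r)>d$, this gives

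$$
[\chi]^2\le Cs^d\max_e\|\chi_e\|_2^2+Cs^{d-(a-d\tau)(1-2/r)}\max_e\|\chi_e\|_r^2. \tag{7}
$$

Taking $s=1$ and $r=p$ proves (i).

For (ii), the variable $\Delta_e^s=\phi_e(u_j^{[2s]}-u_j^{[s]})$ is $2s$-local. Let $0\le t\le1$ and $1/r=1/p+t\kappa$. Interpolation between $L_p$ and $L_q$ gives $\|\Delta_e^s\|_r\le Cs^{-\lambda t}$. If $a(\beta-2\kappa t)>d$, then (7) yields
$$[\Delta^s]^2\le Cs^{d-2\lambda}+Cs^{\varphi(t)},\qquad \varphi(t)=d-2\lambda t-(a-d\tau)(\beta-2\kappa t).$$

If $a(\beta-2\kappa)>d$, take $t=1$, for which $\varphi(1)<0$. Otherwise $\kappa>0$ and $t_*=(a\beta-d)/(2a\kappa)$ lies in $(0,1]$. By (1),
$$\varphi(t_*)=a^{-1}\{d^2\tau-\lambda(a\beta-d)/\kappa\}<0,$$
and we take $t$ slightly below $t_*$. In both cases $[\Delta^s]\le Cs^{-c}$ for some $c>0$.

Put $\xi_e^{[s]}=\phi_eu_j^{[s]}$. Summing over the radii $s,2s,4s,\dots$ gives $[\xi-\xi^{[s]}]\le Cs^{-c}$. Since $[\xi^{[1]}]\le C$ by (7), we have $[\xi]\le C$.

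Finally, fix a large $s$ and choose $r\in(2,p)$ with $a(1-2/r)>d$. The $L_r$ error from truncating $\xi_e^{[s]}$ tends to zero uniformly as the truncation level grows. Truncate, center and apply (7). ∎

For the rest of this subsection and in Section 5.2, the $\xi_e$ are as in Proposition 1. Increasing $\tau$ if necessary, we assume $1\le\tau<a/d$.

An *$N$-sum* is a variable $X=\sum_eb_e\xi_e$, from any row of the array, whose nonrandom coefficients satisfy
$$\mu(k):=\sum_{e:k\in I_e}|b_e|\le1\ \text{ for all }k,\qquad\sum_e|b_e|\le N.$$
Its *mass* is $\sum_e|b_e|$. Its *support* is the union of the $I_e$ with $b_e\ne0$. Since $|\mathsf E\xi_e\xi_f|\le C(1+\rho(e,f))^{-a}$, we have for $r\ge0$

$$
\sum_{f:\rho(e,f)\le r}|b_f|\le C(1+r)^d,\qquad\sum_{f:\rho(e,f)\ge r}|b_f|\,|\mathsf E\xi_e\xi_f|\le C(1+r)^{d-a}. \tag{8}
$$

In particular, $\mathsf EX^2\le CN$.

The mixing bound depends on the number of sites involved, and we reduce this number by sampling. Make $\nu$ independent draws, independently of the data. Each draw returns $\operatorname{sign}(b_e)\xi_e$ with probability $|b_e|/N$, and zero with the remaining probability. Let $X^*$ be $N/\nu$ times the sum of the draws. Conditioning on the data, and using Hoeffding's inequality for the second bound,

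$$
\mathsf E(X^*-X)^2\le N^2/\nu,\qquad P(|X^*-X|>y)\le2e^{-\nu y^2/(2N^2)}. \tag{9}
$$

If $X$ and $Y$ have supports at distance $r>0$, then for fixed draws the mixing coefficient between $X^*$ and $Y^*$ is at most $C\nu^\tau r^{-a}$. Different sums are always sampled independently.

**Lemma 2.** *Let $X$ be an $N$-sum and $K\ge2$ an integer. Put $J=2LK$ and suppose $\ell=\lfloor K^{-1}(N/K)^{1/d}\rfloor\ge1$. Then $D_n$ has a partition into possibly empty sets $A_0,\dots,A_J$ such that*
$$\mu(A_0)\le dLN/K,\qquad\mu(A_k)\le N/K,\qquad\rho(A_k,A_l)\ge\ell\qquad(k,l\ge1,\ k\ne l).$$

*Proof.* Tile space by half-open cubes of side $\ell$, indexed by $\mathbb Z^d$. For a given residue modulo $K$, remove the cubes whose index has a coordinate with that residue. Each cube is removed for at most $d$ residues, and $\mu(D_n)\le LN$. So for some residue the removed set $A_0$ has the stated measure.

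The other sites lie in cubes of side $(K-1)\ell$ that are at least $\ell$ apart. Each of these contains at most $N/K$ sites. Merge two of the resulting sets whenever both have measure at most $N/(2K)$. At the end all but one have measure above $N/(2K)$, so at most $2LK$ remain. ∎

For $I_e$ disjoint from $A_0$, write $\mathcal K(e)=\{k:I_e\cap A_k\ne\emptyset\}$. This set has between $1$ and $L$ elements.

**Lemma 3.** *Let $\delta=\min\{1,(a/d-\tau)/2\}$. Every $N$-sum satisfies*

$$
P(|X|>x)\le C\{(N/x^2)^4+N^{-\delta/2}(N/x^2)^{1+\delta}\},\qquad x>0. \tag{10}
$$

*Consequently, for $N,M\ge1$,*

$$
\mathsf E|X/\sqrt N|^{2+\delta}\le C,\qquad\mathsf E\min(|X|/\sqrt N,M)^6\le C+CM^6N^{-\delta/2}. \tag{11}
$$

*Proof.* Write $\pi=N/x^2$ and $G_m(N,x)=\pi^m+N^{-\delta/2}\pi^{1+\delta}$. Chebyshev's inequality gives the tail bound $CG_1$. For $m=2$ and then $m=4$, we show that a bound $CG_{m/2}$ for all sums implies a bound $HG_m$ for some constant $H$.

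Put $c_1=3\cdot2^L$, and fix $K\ge2dL$ so large that $c_1^8\,2^L(dL/K)^{\delta/2}\le1/2$. Since $|X|\le N$, only $1/N\le\pi\le1$ needs attention. For the same reason, the bound holds for $N\le N_0$ if $H\ge N_0^4$. Choose $N_0\geq 3$ so that $\ell\ge1$ for $N>N_0$. We argue by induction over dyadic ranges of $N$, assuming the bound for masses up to $N/2$.

Apply Lemma 2. Let $X_0$ collect the terms whose $I_e$ meets $A_0$. Among the other terms, let $X_F$ collect those with $\mathcal K(e)=F$, and let $R_S$ collect those with $\mathcal K(e)\supset S$, for nonempty $S$. There are at most $J^L$ sets $F$. By inclusion–exclusion,
$$\sum_{F':F'\cap F\ne\emptyset}X_{F'}=\sum_{\emptyset\ne S\subset F}(-1)^{|S|+1}R_S.$$
Put $y=x/(3J^L)$. If $|X|>x$, then at least one of the following occurs:

1. $X_0$ or some $R_S$ exceeds $x/c_1$ in absolute value;
2. $|X_F|>y$ and $|X_{F'}|>y$ for two disjoint sets $F,F'$.

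Indeed, suppose neither occurs. If no $|X_F|$ exceeds $y$, then $|X|\le2x/3$. Otherwise choose $F$ with $|X_F|>y$. The blocks meeting $F$, the blocks disjoint from $F$, and $X_0$ then each contribute at most $x/3$.

The sums in event 1 have masses $N_i\le dLN/K$ with $\sum_iN_i\le2^LN$. By induction, this event has probability at most
$$Hc_1^8\sum_i(N_i/N)^{1+\delta/2}G_m(N,x)\le\tfrac12HG_m(N,x).$$

For event 2, sample $X_F$ and $X_{F'}$ with $\nu=\lceil96N^2y^{-2}\log N\rceil\le CN\pi\log N$ draws. By (9), each sampling error exceeds $y/4$ with probability at most $2N^{-3}$. The supports are at least $N^{1/d}/C$ apart. Apply the mixing bound, for fixed draws, to the events $|X_F^*|>3y/4$ and $|X_{F'}^*|>3y/4$. Averaging over the draws gives
$$
\begin{aligned}
P(|X_F|>y,|X_{F'}|>y)\le{}&\{P(|X_F|>y/2)+2N^{-3}\}\{P(|X_{F'}|>y/2)+2N^{-3}\}\\
&+4N^{-3}+C\nu^\tau N^{-a/d}.
\end{aligned}
$$
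Because $\tau\ge1$ and $1/N\le\pi\le1$,
$$\nu^\tau N^{-a/d}\le C\pi N^{-2\delta}(\log N)^\tau\le CN^{-\delta/2}\pi^{1+\delta}.$$
Also $N^{-3}\le G_m$ and $G_{m/2}^2\le2G_m$. So event 2 has probability at most $C'G_m$, where $C'$ depends on $K$ but not on $H$. Taking $H\ge2C'$ completes the induction. Integrating (10) gives (11). ∎

Below, a *weak limit* is a limit in distribution along a subsequence with $N\to\infty$. By (11), second moments of normalized sums $X/\sqrt N$ converge to those of their weak limits. Also, all such limits have sixth moments bounded by a single constant.

**Lemma 4.** *Let $N\to\infty$ and $V_k=X_kY_k/N$ for $k\le J$, where $X_k,Y_k$ are $N$-sums. Suppose a proportion tending to one of the pairs $(k,l)$ are designated good. Suppose also that, along every choice of good pairs, each weak limit of $(V_k,V_l)$ has covariance zero. Then*
$$\mathsf E\Big|J^{-1}\sum_k(V_k-\mathsf EV_k)\Big|\to0.$$

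*Proof.* Let $V_k^M$ be $V_k$ clipped to $[-M,M]$. By (11), $\mathsf E|V_k-V_k^M|\le CM^{-\delta/2}$. Weak limits of $V_k$ have bounded third moments, so clipping changes their covariances by at most $CM^{-1/2}$. By tightness,
$$\limsup\max_{(k,l)\text{ good}}|\operatorname{Cov}(V_k^M,V_l^M)|\le CM^{-1/2}.$$
The same bound therefore holds for $\limsup\operatorname{Var}(J^{-1}\sum_kV_k^M)$. Let $M\to\infty$. ∎

Fix $\epsilon_0\in(\tau/a,1/d)$. Sampling with $\nu=\lceil N\log N\rceil$ makes both $N/\nu$ and $\nu^\tau N^{-a\epsilon_0}$ tend to zero. Hence, for bounded Lipschitz functions $f$ and $g$,

$$
\operatorname{Cov}\{f(X/\sqrt N),g(Y/\sqrt N)\}\to0, \tag{12}
$$

uniformly over $N$-sums whose supports are at least $N^{\epsilon_0}$ apart.

Also fix $c>0$ with $c(1+1/d)<1/d-\epsilon_0$. If Lemma 2 is applied to an $N$-sum or a $2N$-sum with $K=\lceil N^c\rceil$, then $\ell\ge N^{\epsilon_0}$ for large $N$.

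The next lemma is the central step. It decorrelates squares at distances where the mixing bound itself gives no information.

**Lemma 5.** *Let $\epsilon>0$, and let $X,Y$ be $N$-sums whose supports are at least $N^\epsilon$ apart. Every weak limit $(X_\infty,Y_\infty)$ of $(X,Y)/\sqrt N$ satisfies $\operatorname{Cov}(X_\infty^2,Y_\infty^2)=0$.*

*Proof.* For $\epsilon\ge\epsilon_0$ this follows from (12). It suffices to assume the statement for $\epsilon$ and prove it for $\epsilon'=(1-c/2)\epsilon$.

Let the supports be at least $N^{\epsilon'}$ apart. Apply Lemma 2 to the $2N$-sum $X+Y$ with $K=\lceil N^c\rceil$. Discard the terms meeting $A_0$. They have variance $O(N/K)$, so the weak limits are unchanged. Put $N_1=2N/K$. For large $N$, the supports are at least $N_1^\epsilon$ apart.

For $\eta\in\{0,1\}^J$, let
$$X(\eta)=\sum_eb_e\xi_e\prod_{k\in\mathcal K(e)}\eta_k,$$
and let $D_k$ be the change in $X(\eta)$ when $\eta_k$ goes from $0$ to $1$. Define $Y(\eta')$ and $D_k'$ in the same way. Both $D_k$ and $D_k'$ are $N_1$-sums. A tilde marks a quantity computed from an independent copy of the data.

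*Step 1: cross products vanish.* We claim that, uniformly in $\eta,\eta'$,

$$
\mathsf E\Big|N^{-1}\sum_kD_kD_k'\Big|\to0,\qquad\mathsf E\Big|N^{-1}\sum_kD_k\tilde D_k'\Big|\to0. \tag{13}
$$

Each term of $X$ occurs in at most $L$ of the $D_l$, so (8) gives $\sum_l|\mathsf ED_kD_l|\le CN_1$. The second expression inside the absolute value therefore has second moment
$$N^{-2}\sum_{k,l}\mathsf E(D_kD_l)\,\mathsf E(D_k'D_l')\le C/K.$$

For the first expression, take any sequence of vectors $\eta,\eta'$. Call $(k,l)$ good if $|\mathsf ED_kD_l|\le N_1K^{-1/2}$. For each $k$, all but $O(K^{1/2})$ indices $l$ are good.

Let $(U_1,U_2,U_1',U_2')$ be a weak limit of $(D_k,D_l,D_k',D_l')/\sqrt{N_1}$ along good pairs. Apply the induction hypothesis to $(D_k\pm D_l)/2$ and $(D_k'\pm D_l')/2$, with all four choices of signs. Polarization gives
$$\mathsf E(U_1U_2U_1'U_2')=\mathsf E(U_1U_2)\,\mathsf E(U_1'U_2')=0.$$
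Moreover, $\max_k|\mathsf ED_kD_k'|/N_1\to0$ by (8). Lemma 4, applied to $V_k=D_kD_k'/N_1$, now proves (13).

*Step 2: randomly thinned sums decouple.* Let $f_M$ be a smooth bounded function with bounded first and second derivatives, such that $0\le f_M(x)\le x^2$, with $f_M(x)=x^2$ for $|x|\le M$. Put $F=f_M(X(\eta)/\sqrt N)$ and $F'=f_M(Y(\eta')/\sqrt N)$.

Fix $\pi,\pi'\in(0,1/2]$. For $t\in[0,1]$, let the pairs $(\eta_k,\eta_k')$ be independent of each other and of the data, with
$$P(\eta_k=1)=\pi,\qquad P(\eta_k'=1)=\pi',\qquad P(\eta_k=\eta_k'=1)=t\pi\pi'.$$
Write $\mathsf E_t$ for expectation over these pairs and the data, and $\Delta_k$ for the difference in coordinate $k$. Differentiating the product law gives
$$\frac d{dt}\mathsf E_t(FF')=\pi\pi'\sum_k\mathsf E_t(\Delta_kF\,\Delta_kF').$$
By Taylor's formula and $\min(|x|,x^2)\le|x|^{1+\delta}$,
$$\Delta_kF\,\Delta_kF'=f_M'\Big(\frac{X(\eta)}{\sqrt N}\Big)f_M'\Big(\frac{Y(\eta')}{\sqrt N}\Big)\frac{D_kD_k'}N+O\Big(\frac{|D_k|^{2+\delta}+|D_k'|^{2+\delta}}{N^{1+\delta/2}}\Big).$$
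By (11), the remainders have total expectation $O(K^{-\delta/2})$. The factors $f_M'$ are bounded and do not depend on $k$. Hence (13) gives $\mathsf E_1(FF')-\mathsf E_0(FF')\to0$. The same holds with $\tilde F'$ in place of $F'$.

At $t=0$ no set $A_k$ is used by both sums, so their supports are at least $N^{\epsilon_0}$ apart. By (12), $\mathsf E_0(FF')-\mathsf E_0(F\tilde F')\to0$. Therefore $\mathsf E_1(FF')-\mathsf E_1(F\tilde F')\to0$.

At $t=1$ the vectors $\eta$ and $\eta'$ are independent. Let $Q_X^M(\pi)$ be the average of $F$ over $\eta$ for given data, and define $Q_Y^M(\pi')$ likewise. We have shown that

$$
\operatorname{Cov}\{Q_X^M(\pi),Q_Y^M(\pi')\}\to0. \tag{14}
$$

*Step 3: extrapolation to the full sums.* Let $Q_X(\pi)$ be the average of $X(\eta)^2/N$ over independent Bernoulli($\pi$) coordinates. It is a polynomial in $\pi$ of degree at most $2L$, and $Q_X(1)=X^2/N$. Fix distinct points $\pi_0,\dots,\pi_{2L}$ in $(0,1/2]$. Lagrange interpolation gives nonrandom constants $c_i$ with $X^2/N=\sum_ic_iQ_X(\pi_i)$.

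Put
$$\mathcal R_X=f_M(X/\sqrt N)-\sum_ic_iQ_X^M(\pi_i).$$
By (11) and Jensen's inequality, $\|\mathcal R_X\|_1\le CM^{-\delta}$. Each summand of $\mathcal R_X$ also has $L_3$ norm with upper limit at most $C$, where $C$ does not depend on $M$. Interpolation gives $\limsup\|\mathcal R_X\|_2\le CM^{-\delta/4}$, and the same holds for $Y$. With (14), this yields
$$|\operatorname{Cov}\{f_M(X_\infty),f_M(Y_\infty)\}|\le CM^{-\delta/4}.$$
Let $M\to\infty$ and use dominated convergence. ∎

### 5.2 Proof of Proposition 1

We construct two randomized versions of the sum on well-separated sets of sites. Each will equal the original sum plus asymptotically independent Gaussian noise, and this forces the original sum to be Gaussian.

**Step 1: randomization.** The variable $X=\sum_eb_e\xi_e$ is an $n$-sum. Sample it with $\nu=\lceil n\log^2n\rceil$ draws. The number of draws involving a given site is binomial with mean at most $\nu/n$. By Chernoff's bound, it exceeds $2\nu/n$ with probability at most $e^{-\nu/(3n)}=o(1/n)$.

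Together with (9), this shows that for some fixed draws $X^*/2$ is an $n$-sum and $\mathsf E(X^*-X)^2=o(n)$. It suffices to treat $X^*/2$. We may therefore assume that every nonzero $|b_e|$ is at least $n/(2\nu)$.

Apply Lemma 2 with $N=n$ and $K=\lceil n^c\rceil$, and discard the terms meeting $A_0$. Let $T=X/\sqrt n$. Take independent symmetric signs $\zeta_1,\dots,\zeta_J$, independent of the data, and define
$$T^\pm=n^{-1/2}\sum_eb_e\xi_e\prod_{k\in\mathcal K(e)}(1\pm\zeta_k).$$
Then $\mathsf E(T^\pm\mid\text{data})=T$. For fixed signs, $2^{-L}\sqrt n\,T^+$ and $2^{-L}\sqrt n\,T^-$ are $n$-sums whose supports are at least $n^{\epsilon_0}$ apart. Hence

$$
\mathsf E(T^+T^-)\to0,\qquad\mathsf E(T^+e^{itT^-})\to0\quad(t\in\mathbb R). \tag{15}
$$

The first limit follows from (8). The second follows from (12) after clipping $T^+$, which for fixed signs is centered and bounded in $L_2$.

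Pass to a subsequence on which $T\Rightarrow T_\infty$ and the covariance matrix of $(T^+-T,T^--T)$ tends to a matrix $\Lambda$. By (15), the off-diagonal entry of $\Lambda$ is $-\sigma^2$.

**Step 2: the quadratic variation.** Fix $\mathbf t=(t_+,t_-)^\top\ne0$. Telescoping the products gives
$$t_+(T^+-T)+t_-(T^--T)=\sum_k\zeta_kD_k,$$
where $D_k=t_+D_k^++t_-D_k^-$ and
$$D_k^\pm=\pm n^{-1/2}\sum_{e:k\in\mathcal K(e)}b_e\xi_e\prod_{l\in\mathcal K(e),\,l<k}(1\pm\zeta_l).$$
Thus $D_k$ depends only on the data and on $\zeta_1,\dots,\zeta_{k-1}$.

Fix the signs and put $N_1=n/K$. Then $D_k=c_0X_k/\sqrt n$, where $c_0=2^L(|t_+|+|t_-|)$ and $X_k$ is an $N_1$-sum with coefficients bounded by $|b_e|1\{k\in\mathcal K(e)\}$. By (11), $\sum_k\mathsf E|D_k|^{2+\delta}\le CK^{-\delta/2}$. Hence $\max_k|D_k|\to_p0$.

By Step 1, $X_k$ has at most $CN_1\log^2n$ nonzero terms. Let $r=K^{1/(2d)}$. By (8), the terms of $X$ within distance $r$ of the support of $X_k$ have mass at most $CN_1K^{1/2}\log^2n$. Call $(k,l)$ good if these terms have mass at most $N_1K^{-1/4}$ in $X_l$. Each term occurs in at most $L$ of the $X_l$. So for each $k$, only $O(K^{3/4}\log^2n)=o(J)$ indices $l$ are not good.

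For a good pair, deleting these terms from $X_l$ changes $X_l/\sqrt{N_1}$ by $o(1)$ in $L_2$. It leaves supports at least $r\ge N_1^{c/(2d)}$ apart. Lemma 5 therefore verifies the hypothesis of Lemma 4 for $V_k=X_k^2/N_1$. Since this holds along every sequence of sign vectors,
$$\mathsf E\Big|\sum_kD_k^2-v(\zeta)\Big|\to0,\qquad v(\zeta):=\sum_k\mathsf E(D_k^2\mid\zeta).$$

We can write $v(\zeta)=n^{-1}\sum_{e,f}c_{ef}(\zeta)b_eb_f\mathsf E\xi_e\xi_f$, where $c_{ef}$ is bounded and depends only on the signs in $\mathcal K(e)\cup\mathcal K(f)$. By (8), changing one sign changes $v(\zeta)$ by at most $C/K$. The Efron–Stein inequality gives $\operatorname{Var}v(\zeta)\le C/K$. Finally, $\mathsf Ev(\zeta)=\mathsf E(\sum_k\zeta_kD_k)^2$. Consequently
$$\sum_kD_k^2\to_pv:=\mathbf t^\top\Lambda\mathbf t.$$

**Step 3: identification of the limit.** Let
$$\bar D_k=D_k\,1\Big\{\max_{l\le k}|D_l|\le1,\ \sum_{l\le k}D_l^2\le v+1\Big\}.$$
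With probability tending to one, $\bar D_k=D_k$ for all $k$. The product $\prod_ke^{i\zeta_k\bar D_k}/\cos\bar D_k$ is bounded by $e^{v+1}$ and has conditional mean one given the data. Also $\prod_k\cos\bar D_k\to_pe^{-v/2}$. Therefore
$$\mathsf E\exp\Big(itT+i\sum_k\zeta_kD_k\Big)-e^{-v/2}\,\mathsf Ee^{itT}\to0.$$
Thus $(T,T^+-T,T^--T)\Rightarrow(T_\infty,G^+,G^-)$, where $(G^+,G^-)\sim N(0,\Lambda)$ is independent of $T_\infty$.

By (15) and uniform integrability,
$$\mathsf E\{(T_\infty+G^+)e^{it(T_\infty+G^-)}\}=0.$$
Since $\mathsf E(G^+e^{itG^-})=-it\sigma^2\,\mathsf Ee^{itG^-}$, it follows that $\mathsf E(T_\infty e^{itT_\infty})=it\sigma^2\,\mathsf Ee^{itT_\infty}$. The characteristic function of $T_\infty$ thus solves $\phi'(t)=-t\sigma^2\phi(t)$. Every subsequential limit is therefore $N(0,\sigma^2)$. ∎

### 5.3 Proof of Theorem 1

Consider the entries of $\mathbf S_n$, of its first derivatives, and of $n^{-1}\sum_ew_ez_e\nabla m_j$. By (4) and Lemma 1, each has variance $O(1/n)$ at every parameter value. Each is Lipschitz with constant at most $Cn^{-1}\sum_ew_eZ_e(|u_j|+\bar m_j)$, which has bounded mean. A finite net argument shows that each differs from its expectation by $o_p(1)$, uniformly on $\Theta\times\Gamma$. The expectations are Lipschitz uniformly in $n$. This already proves the last assertion of the theorem.

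By A.3), $\mathbf S_n(\theta^0,\gamma)$ and its $\gamma$-derivatives have mean zero, and $\mathsf E\,\partial_\theta\mathbf S_n(\theta^0,\gamma_n)=-\mathbf H_n$. Hence

$$
\sup_{|\theta-\theta^0|\le r}|\partial_\theta\mathbf S_n(\theta,\hat\gamma)+\mathbf H_n|\le Cr+o_p(1), \tag{16}
$$

and $\mathbf S_n(\theta^0,\hat\gamma)=o_p(1)$.

Take a small fixed $r$. With probability tending to one, the map $\theta\mapsto\theta+\mathbf H_n^{-1}\mathbf S_n(\theta,\hat\gamma)$ sends the ball $|\theta-\theta^0|\le r$ into itself and has Lipschitz constant at most $1/2$. Its unique fixed point is the required zero. This point lies within $2|\mathbf H_n^{-1}\mathbf S_n(\theta^0,\hat\gamma)|=o_p(1)$ of $\theta^0$. ∎

### 5.4 Proof of Theorem 2

**Step 1: expansion.** We first show that

$$
\sqrt n\{\mathbf S_n(\theta^0,\hat\gamma)-\mathbf S_n(\theta^0,\gamma_n)\}=o_p(1). \tag{17}
$$

Under A.6)(a), this follows from $\sup_\gamma|\partial_\gamma\mathbf S_n(\theta^0,\gamma)|=o_p(1)$.

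Under A.6)(b), we have $k_0-\dim(\gamma)/2\ge1/2$. The Sobolev embedding on a box then gives

$$
|f(\gamma)-f(\gamma')|^2\le C|\gamma-\gamma'|^{1/2}\sum_{|\iota|\le k_0}\int_\Gamma|\partial^\iota f|^2. \tag{18}
$$

For $f=\sqrt n\,\mathbf S_n(\theta^0,\cdot)$, the integrals have bounded expectation by Lemma 1. This proves (17).

By Lemma 1, $\boldsymbol\Sigma_n$ is bounded. Integrate $\partial_\theta\mathbf S_n$ along the segment from $\theta^0$ to $\hat\theta$, and use (16) and (17). This yields
$$\sqrt n(\hat\theta-\theta^0)=\mathbf H_n^{-1}\sqrt n\,\mathbf S_n(\theta^0,\gamma_n)+o_p(1).$$

**Step 2: central limit theorem.** Pass to any subsequence on which $\boldsymbol\Sigma_n\to\boldsymbol\Sigma$ and $\mathbf H_n$ converges. For a unit vector $b$, put $\xi_e=b^\top z_e(\theta^0,\gamma_n)u_j$. These variables are centered.

With $\bar\xi$ from Lemma 1, the sums $n^{-1/2}\sum_ew_e\xi_e$ and $n^{-1/2}\sum_ew_e\bar\xi_e$ differ by at most $C\eta$ in $L_2$. Condition (1) implies $a>d\max(1,\tau)$, so Proposition 1 applies to a fixed multiple of the second sum. Its characteristic function therefore differs by $o(1)$ from that of the centered normal law with the same variance.

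Letting $\eta\to0$ gives $\sqrt n\,b^\top\mathbf S_n(\theta^0,\gamma_n)\Rightarrow N(0,b^\top\boldsymbol\Sigma b)$. The Cramér–Wold device, Step 1 and A.7) give (5). ∎

### 5.5 Proof of Theorem 3

Take $w_{(i,j)}=1\{i=j\}$, $z_e=1$, $D_n^+=D_n$ and a constant $\hat\gamma$. Then $\mathbf H_n=1$ and $AV_n=\operatorname{Var}(\sqrt n\,\bar u)$.

The assumptions weaken as $a$ or $\lambda$ decreases, so it suffices to treat equality in each part of (1). We define the arrays along subsequences of $n$, and use independent symmetric signs for all other $n$. Below, the $\zeta$'s are independent symmetric signs.

**Case 1: $\lambda=d/2$.** Let $D_n=\{1,\dots,R\}^d$ and $u_i=\zeta_i+n^{-1/2}\zeta'$. The input at site $i$ is $\zeta_i$, and the input at one chosen site also contains $\zeta'$. The inputs are independent.

The NED error vanishes for $s\ge R$, and is at most $n^{-1/2}\le s^{-d/2}$ otherwise. We have $AV_n=2$, while $\sqrt n\,\bar u$ converges to the sum of a standard normal variable and an independent sign.

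**Case 2: $a=d\tau$.** Use the same $D_n$ and fix an integer $k\ge\max(3,2\tau)$. Choose a nonzero even continuous $f$, with $|f|\le1$, that is orthogonal under $N(0,1)$ to all polynomials of degree below $k$. Such an $f$ exists because these are finitely many linear constraints on an infinite-dimensional space. In orthonormal Hermite polynomials, $f=\sum_{j\ge k}f_jH_j$.

Give $\varepsilon\in\mathbb R^n$ the density $1+\frac12f(n^{-1/2}\sum_i\varepsilon_i)$ relative to the standard Gaussian law, and put $u_i=\operatorname{sign}(\varepsilon_i)$. By symmetry, $\mathsf Eu_i=0$.

For standard normal variables $G,G'$ that are jointly normal with correlation $\varrho$, Mehler's identity states that $\mathsf E(H_j(G)\mid G')=\varrho^jH_j(G')$. Hence the relative density of any $m$ coordinates differs from one by at most $(m/n)^{k/2}$ in $L_2$. Comparison with the product law gives
$$\alpha(U,V)\le3\{(|U|+|V|)/n\}^{\tau}\le3(|U|+|V|)^\tau\rho(U,V)^{-d\tau}.$$
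It also gives $|\mathsf Eu_iu_j|\le Cn^{-3/2}$ for $i\ne j$, so $AV_n\to1$. The NED errors are zero.

Under the product law, $(n^{-1/2}\sum_iu_i,\ n^{-1/2}\sum_i\varepsilon_i)$ is asymptotically normal with correlation $\varrho_0=\mathsf E|G|>0$. Under our law, the limit of $\sqrt n\,\bar u$ therefore has density $1+\frac12\sum_{j\ge k}f_j\varrho_0^jH_j$ relative to $N(0,1)$. This limit has mean zero and variance one but differs from $N(0,1)$, so it is not normal.

**Case 3: $\lambda>d/2$ and $a\beta=d+d^2\tau\kappa/\lambda$.** Let $R\to\infty$ through powers of two. Put $\pi=R^{-d/\beta}$, and let $s_0$ be the largest power of two not exceeding $\pi^{-\kappa/\lambda}$. Since $\kappa\le\beta/2$, we have $1\le s_0\le R$. The choice of $a$ gives
$$\pi\le Cs_0^{d\tau}R^{-a}.$$

Let $D_n$ consist of $J$ disjoint lattice cubes $Q$ of side $R$, where $J=\lceil1/\pi\rceil$ if $\tau\ge1$ and $J=1$ otherwise. Different cubes are independent. In each cube, let $\chi_Q$ equal $\pm1$ with probability $\pi/2$ each, and $0$ otherwise.

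Divide $Q$ into subcubes of side $s_0$. Given $\chi_Q$, and independently across subcubes, assign to the sites labels in $\mathbb Z/3\mathbb Z$ that are uniform subject to each subcube having sum $\chi_Q$. A complete subcube determines $\chi_Q$. Any proper subset of its labels consists of independent uniform variables, independent of $\chi_Q$ and of all other subcubes.

The input at site $i$ is its label together with an independent sign $\zeta_i$. Put
$$u_i=\zeta_i+\pi^{-1/p}\chi_Q,\qquad i\in Q.$$
Then $\|u_i\|_p\le2$. The $L_q$-NED error vanishes for $s\ge s_0$, and is at most $2\pi^\kappa\le2s^{-\lambda}$ otherwise.

To check A.2), we may assume $\rho(U,V)\ge2$. A subcube is connected, so any subcube contained in $U\cup V$ lies entirely in $U$ or entirely in $V$. Let $m$ be the number of cubes $Q$ in which both $U$ and $V$ contain a complete subcube. Given the vector $\chi$ of these $m$ variables $\chi_Q$, the inputs on $U$ and on $V$ are independent.

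Conditional probabilities given $\chi$ take values in $[0,1]$ and are constant on $\{\chi=0\}$. Their covariances are therefore at most $P(\chi\ne0)\le m\pi$ in absolute value, so $\alpha(U,V)\le m\pi$. If $m\ge1$, then $\rho(U,V)\le R$ and $|U|\ge ms_0^d$. Also $m\le m^\tau$, by the choice of $J$. Hence
$$\alpha(U,V)\le C(ms_0^d)^\tau R^{-a}\le C|U|^\tau\rho(U,V)^{-a}.$$

Finally,
$$\sqrt n\,\bar u=n^{-1/2}\sum_i\zeta_i+(J\pi)^{-1/2}\sum_Q\chi_Q,\qquad AV_n=2.$$
If $\tau\ge1$, the second term converges to a difference of two independent Poisson($1/2$) variables, so the limit is not normal. If $\tau<1$, the second term tends to zero in probability, so the standardized limit is $N(0,1/2)$. ∎

### 5.6 Proof of Theorem 4

The uniform convergence in Section 5.3 gives $\hat{\mathbf H}-\mathbf H_n\to_p0$. It remains to treat $b^\top\hat{\boldsymbol\Sigma}b$ for a unit vector $b$. For a real family $\xi$, write
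$$\mathcal B(\xi)=n^{-1}\sum_{e,f}k_h(e,f)w_ew_f\xi_e\xi_f.$$

Fix a shift of the tiling. For a nonempty set $S$ of cubes, let $R_S(\xi)$ be the sum of $w_e\xi_e$ over those $e$ for which $I_e$ meets every cube in $S$. Inclusion–exclusion, as in multiway clustering (Cameron, Gelbach and Miller, 2011), gives
$$\mathcal B(\xi)=n^{-1}\operatorname{avg}\sum_S(-1)^{|S|+1}R_S(\xi)^2,$$
where avg is the average over shifts. Define a seminorm by $|\xi|_h^2=n^{-1}\operatorname{avg}\sum_SR_S(\xi)^2$. Then

$$
|\mathcal B(\xi)-\mathcal B(\xi')|\le|\xi-\xi'|_h\,|\xi+\xi'|_h. \tag{19}
$$

Each $R_S$ has total weight at most $Ch^d$, and each $e$ occurs in at most $2^L$ of them. Therefore $|\xi|_h^2\le Ch^dn^{-1}\sum_ew_e\xi_e^2$. For centered $\xi$ we also have $\mathsf E|\xi|_h^2\le C[\xi]^2$.

**Step 1: estimated parameters.** Let $\xi_e(\theta,\gamma)=b^\top z_e(\theta,\gamma)\{y_j-m_j(\theta)\}$. The first of these bounds, A.5) and Theorem 2 give
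$$|\xi(\hat\theta,\hat\gamma)-\xi(\theta^0,\hat\gamma)|_h^2=O_p(h^d/n).$$
Under A.6)(a), the same argument replaces $\hat\gamma$ by $\gamma_n$. Under A.6)(b), apply (18) to each $R_S$, and then use the second bound and Lemma 1. This gives
$$|\xi(\theta^0,\hat\gamma)-\xi(\theta^0,\gamma_n)|_h^2=|\hat\gamma-\gamma_n|^{1/2}O_p(1).$$
By (19), $b^\top\hat{\boldsymbol\Sigma}b=\mathcal B(\xi)+o_p(1)$, where $\xi=\xi(\theta^0,\gamma_n)$.

**Step 2: approximation.** Take $\bar\xi$ from Lemma 1 with $\eta\le1$. By (19), $\mathsf E|\mathcal B(\xi)-\mathcal B(\bar\xi)|\le C\eta$. The variances of $n^{-1/2}\sum_ew_e\xi_e$ and $n^{-1/2}\sum_ew_e\bar\xi_e$ also differ by at most $C\eta$. So it suffices to treat $\bar\xi$ for fixed $\eta$.

**Step 3: bias and variance.** We have $1-k_h(e,f)\le\min\{1,d\rho(e,f)/h\}$. The bias of $\mathcal B(\bar\xi)$ is thus at most
$$\frac Cn\sum_{e,f}w_ew_f\min\{1,\rho(e,f)/h\}(1+\rho(e,f))^{-a},$$
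which tends to zero because $a>d$.

For the variance, $k_h(e,f)=0$ when $\rho(e,f)>h$, and
$$|\operatorname{Cov}(\bar\xi_e\bar\xi_f,\bar\xi_{e'}\bar\xi_{f'})|\le C\{1+\rho(I_e\cup I_f,I_{e'}\cup I_{f'})\}^{-a}.$$
The pairs $(e,f)$ with $\rho(e,f)\le h$ that involve a given site have total weight $\sum w_ew_f\le Ch^d$. Hence
$$\operatorname{Var}\mathcal B(\bar\xi)\le\frac{Ch^{2d}}{n^2}\sum_{k,l\in D_n}(1+\rho(k,l))^{-a}\le\frac{Ch^{2d}}n\to0.\qquad∎$$

## References

Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* 62.

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Annals of Probability* 10.

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*. Kendrick Press.

Cameron, A. C., Gelbach, J. B. and Miller, D. L. (2011). Robust inference with multiway clustering. *Journal of Business & Economic Statistics* 29.

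Conley, T. G. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics* 92.

de Jong, R. M. (1997). Central limit theorems for dependent heterogeneous random variables. *Econometric Theory* 13.

Giraudo, D. (2017). Convergence rates in the central limit theorem for weighted sums of Bernoulli random fields. arXiv:1703.07281.

Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples. *Journal of Econometrics* 210.

Jenish, N. and Prucha, I. R. (2009). Central limit theorems and uniform laws of large numbers for arrays of random fields. *Journal of Econometrics* 150.

Jenish, N. and Prucha, I. R. (2012). On spatial processes and asymptotic inference under near-epoch dependence. *Journal of Econometrics* 170.

Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. *Journal of Econometrics* 104.

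Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. *Journal of Econometrics* 222.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73.

Lu, Chao, Wang, X.-J. and Zhang, Z.-S. (2026). Berry–Esseen bounds for $L_p(d)$-near-epoch dependent random variables and their applications. arXiv:2612.37251.

Lu, Cuicui, Wang, W. and Wooldridge, J. M. (2018). Using generalized estimating equations to estimate nonlinear models with spatial data. arXiv:1810.05855.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability* 2.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Annals of Probability* 3.

Pan, Y. and Pan, J. (2024). Asymptotic theory and inference for non-stationary and non-mixing triangular arrays of random fields. arXiv:2408.07429.

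Wang, W., Wooldridge, J. M., Xu, M., Lu, C. and Zheng, C. (2025). Using generalized estimating equations to estimate nonlinear models with spatial data. *Econometric Reviews*.

Xie, M. and Yang, Y. (2003). Asymptotics for generalized estimating equations with large cluster sizes. *Annals of Statistics* 31.
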